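# Generalised Linear Models Driven by Latent Processes of Unknown Law: Efficiency Bound and Efficient Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a generalised linear model (GLM) driven by a latent process, the regression coefficients can be estimated without specifying the law of that process. This paper determines how well. We treat Poisson, negative binomial, gamma, Gaussian and binary responses, with deterministic covariates such as trends and seasonal terms. The latent process is restricted only by stationarity, moment and strong mixing conditions. We obtain the exact local asymptotic minimax risk and construct a closed-form one-step estimator that attains it and has valid standard errors. The key result is that an explicit family of moment conditions, supplied by the multiplicative form of the model, exhausts the available information. We also show that the usual GLM estimator can be arbitrarily inefficient. Under a gamma AR(1) latent process with autocorrelation $\rho\uparrow1$, its efficiency for a trend is $O(\sqrt{1-\rho})$. Under a log-normal AR(1) process, its efficiency stays bounded away from zero.

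**Keywords:** Latent process models, Local asymptotic minimax, Semiparametric efficiency, Time series regression.

## 1 Introduction

Zeger (1988) explained the overdispersion and serial correlation of a count series by an unobserved stationary process that multiplies the mean. Davis et al. (2000) studied the Poisson version
$$Y_t\mid\nu_t\sim\text{Poisson}(\mu_t\nu_t),\qquad \mu_t=\exp(\mathbf x_t^\top\boldsymbol\beta),\qquad E(\nu_t)=1,\tag{1}$$
and proved that the GLM estimator, which disregards $\{\nu_t\}$, is asymptotically normal. Davis and Wu (2009) did the same for the negative binomial and other one-parameter families. Barreto-Souza and Chan (2026) kept the latent effect multiplicative for every link. This brings count, positive, real-valued and binary responses, and a dispersion parameter, into one framework.

These estimators need no model for $\{\nu_t\}$, unlike the likelihood methods of Chan and Ledolter (1995) and Sørensen (2019). Much less is known about how far their precision can be improved. Safari et al. (2017) noted that the efficiency of the GLM estimator had not been studied. They examined it by simulation and recommended that estimator whenever the latent variable is continuous. To our knowledge, the underlying question has remained open: how precisely can $\boldsymbol\beta$ be estimated when the latent law is unknown, and by which estimator?

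For independent observations, efficiency in semiparametric mixtures is treated by Bickel et al. (1993) and van der Vaart (1996). Bonhomme (2012) constructs moment conditions that are free of the mixing law in short panels. For time series, Hansen (1985) found the best variance within infinite classes of moment estimators. The closest result is due to Sueishi (2026). He proves that optimally weighted moments are efficient among all estimators when the model consists of finitely many moment restrictions on an observed stationary series. His alternatives tilt the law of the observations. That device is unavailable here, because a tilted law need not have the form (1). Our series is also non-stationary, and the restrictions implied by the model must first be identified.

We answer the question for the four types of response in the framework of Barreto-Souza and Chan (2026):

(i) we give a variational formula for the efficient information;

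(ii) we construct an estimator, with standard errors, that attains it without knowledge of the latent law or its mixing rate;

(iii) we prove that no estimator has smaller local asymptotic minimax risk;

(iv) we show that the GLM estimator can lose almost all the information under the gamma AR(1) process, which gave the best predictions in both of their applications.

Section 2 defines the model and the information matrix. Section 3 constructs the estimator and derives its distribution. Section 4 proves the matching lower bound. Section 5 measures the loss of the GLM estimator, and Section 6 concludes.

## 2 Model specification

Let $\{\nu_t\}_{t\in\mathbb Z}$ be stationary, with law $G$ and values in an interval $\mathbb V$. Given this process, $Y_1,\dots,Y_n$ are independent with densities $\pi(y\mid\mathbf x_{nt},\nu_t)$ and means $\mu_t\nu_t$, where
$$\mu_t=h(\mathbf x_{nt}^\top\boldsymbol\beta)\in[\mu_-,\mu_+]\subset(0,\infty).$$
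For each response we list a countable set of *transforms* $u$. The index $s$ is a positive rational, and $u\equiv1$ is always included.

**Counts.** $Y\sim\text{Poisson}(\mu\nu\xi)$ and $\mathbb V=[0,\infty)$. Either $\xi=1$, or $\xi$ is an independent gamma variable with mean 1 and variance $\phi$ (the negative binomial case). The transforms are $u=(1-s/\mu)^y$ for $s<\mu_-$. Their conditional means are $\Lambda(s\nu)$, where $\Lambda(z)=E(e^{-z\xi})$.

**Positive continuous.** $Y$ is gamma with shape $1/\phi$, $\mathbb V=(0,\infty)$, and $u=e^{-sy/\mu}$.

**Real-valued.** $Y\sim N(\mu\nu,\phi)$ and $\mathbb V=\mathbb R$. The transforms are $e^{s^2\phi/(2\mu^2)}\cos(sy/\mu)$ and $e^{s^2\phi/(2\mu^2)}\sin(sy/\mu)$.

**Binary.** $Y\sim\text{Bernoulli}(\mu\nu)$, $\mathbb V=[0,\bar\nu]$ with $1<\bar\nu<1/\mu_+$, and $u=y/\mu$.

The parameter is $\vartheta=(\boldsymbol\beta,\phi)$ in the Gaussian case. Otherwise $\vartheta=\boldsymbol\beta$, and $\phi$ is fixed but need not be known. In every case,
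$$E\{u(Y_t)\mid\nu_t\}\ \text{ depends neither on }\mathbf x_{nt}\text{ nor on }\vartheta.\tag{2}$$

**Assumptions on the latent process.** Fix $r>2$, $a>r/(r-2)$ and $M$. Let $\mathcal G$ be the set of stationary laws with
$$E(\nu_t)=1,\qquad E|\nu_t|^r\le M,\qquad \alpha(l)\le Ml^{-a}\quad(l\ge1),$$
where $\alpha(l)$ is the strong mixing coefficient. This is condition (C1) of Barreto-Souza and Chan (2026) with a power rate. We give $\mathcal G$ the topology of weak convergence.

Call $G$ *interior* if both inequalities hold with some $M'<M$, and if $E|\nu_t|^{r_0}<\infty$ and $\alpha(l)=O(l^{-a_0})$ for some $a_0>a$ and $r_0>r/(1-1/a_0)$. Every geometrically mixing process with mean one and a moment of order above two is interior for suitable $(r,a,M)$. This covers the log-normal AR(1) and gamma AR(1) processes, and the squared ARCH(1) process with $\rho<1/\sqrt3$.

**Assumptions on covariates.**

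(A1) The $\mathbf x_{nt}$ lie in a compact set $\mathcal X$, and $\vartheta$ is interior to a compact box $\Theta$. On an open interval containing all values of $\mathbf x^\top\boldsymbol\beta$, the function $h$ is positive and $C^2$, with $h'\neq0$.

(A2) For each $L$, the empirical law of the windows $(\mathbf x_{n,t+1},\dots,\mathbf x_{n,t+L})$ converges weakly to a law $H_L$. The matrix $\int\mathbf x\mathbf x^\top dH_1$ is non-singular. In the Gaussian case, $\mu$ is not $H_1$-almost surely constant.

No rate is required in (A2). Trends in $t/n$, sinusoids, interventions and almost every path of a bounded stationary ergodic process are allowed.

The $H_L$ are the marginals of a stationary law $H$. Write $\mathbb E$ for expectation in the model in which $x=\{\mathbf x_t\}\sim H$ is independent of $\nu=\{\nu_t\}$. For functions of finitely many times, define the long-run covariance
$$\langle f,g\rangle=\sum_{l\in\mathbb Z}\mathbb E\,\mathrm{cov}(f,g^{(l)}\mid x),$$
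where $g^{(l)}$ is $g$ shifted by $l$. Let $\Psi_L$ be spanned by the constants and the functions
$$c(\mathbf x_1,\dots,\mathbf x_L)\Big(\frac{Y_t}{\mu_t}-1\Big)\quad(t\le L),\qquad \Big\{c(\mathbf x_1,\dots,\mathbf x_L)-\int c\,dH_L\Big\}\prod_{t=1}^Lu_t(Y_t).\tag{3}$$
Here $c$ is a monomial and the $u_t$ are transforms. Put $\Psi=\bigcup_L\Psi_L$. The first type in (3) expresses $E(\nu_t)=1$. The second expresses that the latent law is the same wherever the window is placed.

Let $\mathbf S_t=\partial_\vartheta\log\pi(Y_t\mid\mathbf x_t,\nu_t)$. In all four cases $\mathbf S_t$ is conditionally centred, and
$$\mathbb E(|Y_t|^j+|\mathbf S_t|^j\mid x,\nu)\le C_j(1+|\nu_t|^j),\qquad j\ge1.\tag{4}$$
Differentiating (2) in $\vartheta$ gives, for $\psi\in\Psi_L$,
$$D(\psi):=-\mathbb E(\partial_\vartheta\psi)=\mathbb E\Big(\psi\sum_{t=1}^L\mathbf S_t\Big)=\langle\psi,\mathbf S_1\rangle .$$

**Definition 2.1.** The efficient information $\mathbf I=\mathbf I(\vartheta,G)$ is given by
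$$\mathbf e^\top\mathbf I\mathbf e=\sup_{\psi\in\Psi}\{2\mathbf e^\top D(\psi)-\langle\psi,\psi\rangle\}.$$

The supremum is the squared long-run norm of the projection of $\mathbf e^\top\mathbf S_1$ on the closure of $\Psi$. It is therefore a finite quadratic form, and
$$\{\mathbf e^\top D(\psi)\}^2\le\mathbf e^\top\mathbf I\mathbf e\,\langle\psi,\psi\rangle.\tag{5}$$

The matrix $\mathbf I$ is positive definite, because each $\mathbf e\ne0$ admits a $\psi$ with $\mathbf e^\top D(\psi)\ne0$. If the $\boldsymbol\beta$-part $\mathbf e_\beta$ is non-zero, take $\psi=\mathbf e_\beta^\top\mathbf x_1(Y_1/\mu_1-1)$. Otherwise the response is Gaussian. A cosine transform then makes $\mathbf e^\top D(\psi)$ a non-zero multiple of $E\{\cos(s\nu_1)\}\,\mathrm{cov}(c,\mu_1^{-2})$, which is non-zero for small $s$ and some monomial $c$.

## 3 Asymptotic distribution of the efficient estimator

We use three facts about a centred sequence $\{\zeta_t\}$ with $\alpha(l)\le Ml^{-a}$. The first two are standard (Doukhan, 1994). The third is in Theorem 4.1 of Shao and Yu (1996).

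(F1) $|\mathrm{cov}(\zeta_s,\zeta_t)|\le8\alpha(|s-t|)^{1-2/r}\|\zeta_s\|_r\|\zeta_t\|_r$.

(F2) Suppose $j$ variables of modulus at most one depend on time intervals at least $l$ apart. The mean of their product differs from the product of their means by at most $16j\alpha(l)$.

(F3) If $2<r'<r$ and $a\ge r'r/\{2(r-r')\}$, then $\|\sum_{t\le j}\zeta_t\|_{r'}\le C\sqrt j\max_t\|\zeta_t\|_r$.

Such an $r'$ exists because $a>r/(r-2)$.

**Initial estimator.** Let $\widetilde{\boldsymbol\beta}$ maximise, over the parameter box, the concave function with gradient $\pm\sum_t\mathbf x_{nt}(Y_t-\mu_t)$. For a canonical link this is the GLM estimator. The curvature is of order $n$, and by (F1) the gradient at the true value has variance $O(n)$. The error is therefore $O_p(n^{-1/2})$, uniformly over $\mathcal G$.

In the Gaussian case put $d_t=\mu_t^{-2}$, with average $\bar d$, and
$$\Gamma_n(s,\phi')=n^{-1}\sum_t(d_t-\bar d)\,e^{s^2\phi'd_t/2}\cos(sY_t/\mu_t).$$
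Let $\widetilde\phi$ minimise $\int_0^1\Gamma_n^2\,ds$, evaluated at $\widetilde{\boldsymbol\beta}$. At the true $\boldsymbol\beta$ we have $|E\Gamma_n|\ge C^{-1}s^2|E\cos(s\nu_1)|\,|\phi'-\phi|$. The centred versions of $\Gamma_n$ and $\partial_{\phi'}\Gamma_n$ have variance $O(1/n)$, so the fluctuation in $L^2(ds)$ is $O_p(n^{-1/2})$ uniformly in $\phi'$. Substituting $\widetilde{\boldsymbol\beta}$ has an effect of the same order. Hence the initial estimator $\widetilde\vartheta$ is locally uniformly $\sqrt n$-consistent in all cases.

**One-step estimator.** List the functions (3) as $\psi_j=c_jU_j$, $j\ge1$, where $c_j$ is the covariate factor and $\psi_j$ involves only times $1,\dots,j$. Rescale them by constants so that each monomial is bounded by one and, throughout $\Theta\times\mathcal X^j$,
$$|U_j|,\ |\partial_\vartheta U_j|,\ |\partial_\vartheta^2U_j|^{1/2}\le1+|Y_1|+\dots+|Y_j|.\tag{6}$$
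Take $k=k_n\to\infty$ with $k\le\log n$. Put $b=\lceil\exp\sqrt{\log n}\,\rceil$ and $n'=n-k+1$.

For $0\le t<n'$, let $U_{jt}(\vartheta)$ and $c_{jt}$ be evaluated on the window starting at $t+1$. For the second type in (3), replace $\int c\,dH_L$ by the average over these $n'$ windows. For $j\le k$ define
$$\bar\psi_j(\vartheta)=\frac1{n'}\sum_tc_{jt}U_{jt}(\vartheta),\qquad \widehat\psi_{jt}=c_{jt}\Big\{U_{jt}(\widetilde\vartheta)-\frac1{n'}\sum_sU_{js}(\widetilde\vartheta)\Big\}.$$
Stack these into $k$-vectors and set
$$\widehat{\mathbf D}=-\partial_\vartheta\bar{\boldsymbol\psi}(\widetilde\vartheta),\qquad \widehat{\boldsymbol\Sigma}=\frac1{n'}\sum_{s,t}\Big(1-\frac{|s-t|}b\Big)_+\widehat{\boldsymbol\psi}_s\widehat{\boldsymbol\psi}_t^\top,$$
$$\widehat{\mathbf I}=\widehat{\mathbf D}^\top(\widehat{\boldsymbol\Sigma}+k^{-1}\mathrm{Id})^{-1}\widehat{\mathbf D},\qquad \widehat{\mathbf K}=\widehat{\mathbf I}^{-1}\widehat{\mathbf D}^\top(\widehat{\boldsymbol\Sigma}+k^{-1}\mathrm{Id})^{-1},\qquad \widehat{\mathbf V}=\widehat{\mathbf K}\widehat{\boldsymbol\Sigma}\widehat{\mathbf K}^\top.\tag{7}$$
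The estimator is
$$\widehat\vartheta=\widetilde\vartheta+\widehat{\mathbf K}\,\bar{\boldsymbol\psi}(\widetilde\vartheta).$$
The matrix $\widehat{\boldsymbol\Sigma}$ is the positive semi-definite estimator of Newey and West (1987). The ridge term is in the spirit of Carrasco and Florens (2000).

**Theorem 3.1.** Assume (A1) and (A2). Let the data be generated by $(\vartheta_n,G_n)\to(\vartheta,G)$ in $\Theta\times\mathcal G$.

(a) There are non-random matrices $\mathbf V_n$ with $C^{-1}\mathrm{Id}\preceq\mathbf V_n\preceq\mathbf I^{-1}+o(1)$ such that $\widehat{\mathbf V}-\mathbf V_n\stackrel p\to0$ and
$$\sqrt n\,\widehat{\mathbf V}^{-1/2}(\widehat\vartheta-\vartheta_n)\stackrel d\longrightarrow N(\mathbf 0,\mathrm{Id}).$$

(b) There is a sequence $\bar k_n\to\infty$, common to all of $\Theta\times\mathcal G$, such that for $k\le\bar k_n$ and fixed $(\vartheta,G)$,
$$\sqrt n(\widehat\vartheta-\vartheta)\stackrel d\longrightarrow N(\mathbf 0,\mathbf I^{-1}).$$

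*Proof.* Call a quantity *negligible* if it is $o_p(k^{-C})$ for every $C$.

*Step 1: centring.* By (2), $m_j=EU_{jt}(\vartheta_n)$ does not depend on $t$. Either $m_j=0$ or $\sum_tc_{jt}=0$. Hence $\bar\psi_j(\vartheta_n)$ is the average of the centred variables $\psi_{jt}=c_{jt}(U_{jt}-m_j)$.

By conditional independence, the mixing coefficients of $\{Y_t\}$ do not exceed those of $\{\nu_t\}$. Thus (4), (6) and (F1) give a $\delta\in(0,1)$ with
$$|\mathrm{cov}(\psi_{js},\psi_{j't})|\le k^C(1+|s-t|)^{-1-\delta}.\tag{8}$$
The same bound holds for $U_{jt}$ and $\partial_\vartheta U_{jt}$. For fixed $j,j'$, the factor $k^C$ can be replaced by a constant.

Put $\mathbf D_n=-E\,\partial_\vartheta\bar{\boldsymbol\psi}(\vartheta_n)$ and $\boldsymbol\Sigma_n=n'\mathrm{Var}\,\bar{\boldsymbol\psi}(\vartheta_n)$. Define $\mathbf I_n,\mathbf K_n,\mathbf V_n$ from them as in (7).

*Step 2: bounds on $\mathbf V_n$.* Fix $j,j'$ and a lag $l$. The conditional means of $U_j$, $\partial_\vartheta U_j$ and $U_jU_{j'}^{(l)}$ given $(x,\nu)$ are continuous in $(\vartheta,x,\nu)$, up to the boundary of $\mathbb V$, and grow at most quadratically in $\nu$. Since $r>2$, their integrals against laws in $\mathcal G$ are equicontinuous in $(\vartheta,x)$ and continuous in the law. By (A2) and (8),
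$$(\text{row }j\text{ of }\mathbf D_n)\to D(\psi_j)^\top,\qquad(\boldsymbol\Sigma_n)_{jj'}\to\langle\psi_j,\psi_{j'}\rangle,\tag{9}$$
uniformly over $\Theta\times\mathcal G$, and the limits are continuous.

Let $\mathbf e_n\to\mathbf e$, and let $\psi=\sum z_j\psi_j$ be a finite sum. Then
$$\mathbf e_n^\top\mathbf I_n\mathbf e_n\ge2\mathbf z^\top\mathbf D_n\mathbf e_n-\mathbf z^\top(\boldsymbol\Sigma_n+k^{-1}\mathrm{Id})\mathbf z\longrightarrow2\mathbf e^\top D(\psi)-\langle\psi,\psi\rangle.$$
Hence $\mathbf I_n\succeq\mathbf I-o(1)$. It follows that $\mathbf V_n\preceq\mathbf I_n^{-1}\preceq\mathbf I^{-1}+o(1)$ and $|\mathbf K_n|\le k^C$.

Also $\mathrm{cov}(\mathbf K_n\bar{\boldsymbol\psi},\sum_t\mathbf S_t)=\mathbf K_n\mathbf D_n=\mathrm{Id}$, while $\mathrm{Var}(\sum_t\mathbf S_t)=O(n)$. The Cauchy–Schwarz inequality gives $\mathbf V_n\succeq C^{-1}\mathrm{Id}$.

*Step 3: the estimated matrices.* By (6) and (8), $\widehat{\mathbf D}-\mathbf D_n=O_p(k^Cn^{-1/2})$. Replacing $\widehat\psi_{jt}$ by $\psi_{jt}$ changes $\widehat{\boldsymbol\Sigma}$ by $O_p(k^Cbn^{-1/2})$. By (8), the resulting matrix has bias $O(k^Cb^{-\delta})$.

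To bound its fluctuation, truncate the products $\psi_{jt}\psi_{j',t+l}$ at $T=n^{1/4}$. They have moments of order $r/2$, and $\sum\alpha(l)<\infty$. Each of the fewer than $2b$ lags therefore contributes $O(k^CT^{1-r/2}+T\sqrt{b/n})$ in $L^1$.

Since $b=n^{o(1)}$ exceeds every power of $k$, all these errors are negligible. Every inverse in (7) has norm $O_p(k)$, so $\widehat{\mathbf K}-\mathbf K_n$ and $\widehat{\mathbf V}-\mathbf V_n$ are negligible as well. A Taylor expansion about $\widetilde\vartheta$ and the identity $\widehat{\mathbf K}\widehat{\mathbf D}=\mathrm{Id}$ now give
$$\widehat\vartheta-\vartheta_n=\widehat{\mathbf K}\bar{\boldsymbol\psi}(\vartheta_n)+O_p(k^C/n)=\mathbf K_n\bar{\boldsymbol\psi}(\vartheta_n)+o_p(n^{-1/2}).$$

*Step 4: normality.* Split $\sum_t\mathbf K_n\boldsymbol\psi_t$ into blocks of length $\lceil n^{2/3}\rceil$ separated by gaps of length $\lceil n^{1/2}\rceil$. By (8), the gaps and the covariances between blocks contribute $o(n)$ to the variance. By (F2), the characteristic function factorises over the blocks with error $O(n^{1/3-a/2})$.

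Apply (F3) to each residue class modulo $k$ within a block. The Lyapunov ratio is then at most $k^Cn^{(1-r'/2)/3}\to0$. This proves (a).

*Step 5: the exact limit.* Let $\bar k_n$ grow so slowly that the errors in (9) are below $e^{-\bar k_n}$ for $j,j'\le\bar k_n$. Then $\mathbf V_n=\mathbf V^\circ+o(1)$, where $\mathbf K^\circ$ and $\mathbf V^\circ$ are built from the limits in (9).

For any $\mathbf v$, the function $\psi=\mathbf v^\top\mathbf K^\circ(\psi_1,\dots,\psi_k)^\top$ has $D(\psi)=\mathbf v$ and $\langle\psi,\psi\rangle=\mathbf v^\top\mathbf V^\circ\mathbf v$. Taking $\mathbf e=\mathbf I^{-1}\mathbf v$ in (5) gives $\mathbf V^\circ\succeq\mathbf I^{-1}$. With Step 2, this yields $\mathbf V_n\to\mathbf I^{-1}$. ∎

## 4 The efficiency bound

Let $\mathcal B_\epsilon$ be the ball of radius $\epsilon$ about $(\vartheta,G)$ in a metric for the topology of $\Theta\times\mathcal G$. The next theorem is our main result.

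**Theorem 4.1.** Assume (A1) and (A2), and let $G$ be interior. Let $\mathbf v\ne0$, and let $\ell\ge0$ be bounded, continuous, even and non-decreasing on $[0,\infty)$. Every sequence of estimators $T_n$ satisfies
$$\lim_{\epsilon\downarrow0}\ \liminf_{n\to\infty}\ \sup_{(\vartheta',G')\in\mathcal B_\epsilon}E_{\vartheta',G'}\,\ell\{\sqrt n(T_n-\mathbf v^\top\vartheta')\}\ \ge\ \int\ell\,dN(0,\mathbf v^\top\mathbf I^{-1}\mathbf v).$$
For $T_n=\mathbf v^\top\widehat\vartheta$ equality holds, also with $\limsup$ in place of $\liminf$.

We first show that the conditions (3) exhaust the restrictions on a finite block (Lemma 4.2). We then find a nearly least favourable law for each block length (Lemma 4.3) and join these laws into a stationary process. Three further published results are needed.

(F4) (Merlevède et al., 1997, Lemma 2.) Let $X,X'$ be square-integrable random elements of a separable Hilbert space, with equally distributed norms and mixing coefficient at most $\alpha$. Then $|E(X,X')-(EX,EX')|$ is at most 18 times the integral over $(0,\alpha)$ of the upper-tail quantile function of $\|X\|^2$. That integral equals $\max\{E(g\|X\|^2):0\le g\le1,\ Eg\le\alpha\}$.

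(F5) (Fan, 1953.) If $\Phi(g,\psi)$ is continuous and convex in $g$ on a compact convex set, and concave in $\psi$ on a convex set, then $\min_g\sup_\psi\Phi=\sup_\psi\min_g\Phi$.

(F6) (Hájek's theorem; Ibragimov and Has'minskii, 1981, Section II.12.) Suppose a family indexed by $\tau$ is locally asymptotically normal at 0 with information $j>0$. The maximal risk $E\ell\{\sqrt n(T_n-\tau)\}$ over any neighbourhood of 0 then has lower limit at least $\int\ell\,dN(0,1/j)$.

Put $\mathbf e=\mathbf I^{-1}\mathbf v$ and $J=\mathbf e^\top\mathbf I\mathbf e=\mathbf v^\top\mathbf e$. For a block of length $L$, the letters $x,\nu,y$ now denote $L$-tuples. Set
$$S=\mathbf e^\top(\mathbf S_1+\dots+\mathbf S_L),\qquad w(\nu)=1+\sum_t|\nu_t|^r.$$
Let $\mathcal M$ be the set of non-zero measures on $\mathbb V^L$ that integrate $w$, and let $\mathcal M^\pm$ be its linear span. For a signed measure $A$ write
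$$p_A(x,y)=\int\prod_t\pi(y_t\mid\mathbf x_t,\nu_t)\,dA,\qquad\dot p_A(x,y)=\int S\prod_t\pi(y_t\mid\mathbf x_t,\nu_t)\,dA.$$
The symbol $\iint$ denotes integration against $H_L(dx)\,dy$, where $dy$ is Lebesgue or counting measure. We write $\mathbb E_Q$ for $\mathbb E$ with the marginal $G_L$ replaced by $Q\in\mathcal M$.

Define $\chi(q\mid Q)=\iint q^2/p_Q$, with $0/0=0$. By the Cauchy–Schwarz inequality and (4),
$$\chi(q+q'\mid Q+Q')\le\chi(q\mid Q)+\chi(q'\mid Q'),\qquad\chi(\dot p_Q\mid Q)\le\mathbb E_QS^2\le CL\int w\,dQ.\tag{10}$$
Rescaling $Q$ shows that the two infima below agree:
$$\|q\|_\circ:=\inf_{Q\in\mathcal M}\Big\{\chi(q\mid Q)\int w\,dQ\Big\}^{1/2}=\frac12\inf_{Q\in\mathcal M}\Big\{\chi(q\mid Q)+\int w\,dQ\Big\}.$$
The first form is homogeneous, and the second is subadditive by (10). Thus $\|\cdot\|_\circ$ is a seminorm. The choice $Q=|A|/\sqrt w$ gives
$$\|p_A\|_\circ\le\int\sqrt w\,d|A|.\tag{11}$$

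**Lemma 4.2.** Suppose $\chi(q\mid F)<\infty$ for some $F\in\mathcal M$. Suppose also that, for all transforms $u_1,\dots,u_L$, the integral $\int q(x,y)\prod_tu_t(y_t)\,dy$ is $H_L$-almost surely constant in $x$. Then $\inf_{A\in\mathcal M^\pm}\|q-p_A\|_\circ=0$.

*Proof.* Choose $\mathcal X_0\subset\operatorname{supp}H_L$ of full measure on which these countably many integrals are constant and $\int q^2/p_F\,dy<\infty$. For $x\in\mathcal X_0$, the function $q(x,\cdot)$ is integrable.

*Counts.* We first record that, for $\eta>1$ and any function $f$,
$$\|f\|_\circ\le C_\eta\sup_{x\in\mathcal X_0,\,y}\eta^{|y|}|f(x,y)|,\qquad|y|=\sum_ty_t.\tag{12}$$
To see this, let $Q$ be a product of exponential laws with a large mean. Given the $\xi_t$, the counts are geometric. Restricting to $\xi_t\in[1,2]$ gives $p_Q\ge C^{-1}\eta^{-|y|}$, and (12) follows.

For $x\in\mathcal X_0$, the function
$$B_x(s)=\sum_yq(x,y)\prod_t(1-s_t/\mu_t)^{y_t}$$
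is holomorphic on the polydisc $\{s\in\mathbb C^L:|s_t-\mu_t|<\mu_t\text{ for all }t\}$. By hypothesis and continuity, these functions agree on $(0,\mu_-)^L$. They therefore agree on the convex intersection of any two polydiscs. They define one holomorphic function $B$ on the union $\Omega$, which is star-shaped about $s_0=(\mu_-,\dots,\mu_-)$.

Define an operator $T_\epsilon$ by the substitution $z_t\mapsto(1-\epsilon)z_t+\epsilon(1-\mu_-/\mu_t)$ in generating functions. Its kernel is non-negative. It is dominated by the kernel $T'_\epsilon$ of binomial thinning with retention probability $1-\epsilon$.

Now $T'_\epsilon p_Q=p_{Q'}$, where $Q'$ is the image of $Q$ under $\nu\mapsto(1-\epsilon)\nu$. The Cauchy–Schwarz inequality gives $(T_\epsilon f)^2\le T'_\epsilon(f^2/p_Q)\,p_{Q'}$. Summing over $y$ yields $\|T_\epsilon f\|_\circ\le\|f\|_\circ$.

If $f$ is bounded and vanishes for large $|y|$, then $\|T_\epsilon f-f\|_\circ\to0$ as $\epsilon\to0$, by (12). Such functions approximate $q$ in $\chi(\cdot\mid F)$, and hence in $\|\cdot\|_\circ$. Therefore $\|T_\epsilon q-q\|_\circ\to0$. It remains to approximate $T_\epsilon q$ for a fixed $\epsilon$.

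With $s_t=\mu_t(1-z_t)$, the generating function of $T_\epsilon q(x,\cdot)$ is $B(s')$, where $s'=(1-\epsilon)s+\epsilon s_0$. Take $1<\eta<1+\epsilon\mu_-/\mu_+$. For $|z_t|\le\eta$ and $x\in\operatorname{supp}H_L$,
$$|s'_t-\mu_t|\le(1-\epsilon)\eta\mu_t+\epsilon(\mu_t-\mu_-)<\mu_t.$$
Since $\mathcal X_0$ is dense in the support, these points $s'$ form a compact subset $\Omega'$ of $\Omega$.

The classical Mittag-Leffler argument shows that $B$ is a uniform limit of polynomials on $\Omega'$. Indeed, for a convex contour close enough around $[0,1]$ and all $s'\in\Omega'$,
$$B(s')=\frac1{2\pi i}\oint B\{s_0+\zeta(s'-s_0)\}\frac{d\zeta}{\zeta-1}.$$
By Runge's theorem, $1/(\zeta-1)$ is a uniform limit on the contour of polynomials in $1/\zeta$. Each such polynomial turns the integral into a polynomial in $s'$, and hence in $s$.

The generating function of $p_A(x,\cdot)$ is $\int\prod_t\Lambda(s_t\nu_t)\,dA$. The function $\Lambda$ is holomorphic near 0, and none of its Taylor coefficients vanishes. Take finite differences in $\nu$ at 0, with step tending to zero. This approximates every polynomial in $s$, uniformly on bounded sets, by such integrals with $A$ finitely supported.

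Thus the generating functions of $T_\epsilon q$ and $p_A$ can be made uniformly close for $|z_t|\le\eta$ and $x\in\mathcal X_0$. Cauchy's coefficient estimates and (12) finish this case.

*Real-valued.* Use the coordinates $z_t=y_t/\mu_t$, which leave $\chi$ unchanged. Then $p_A=A*\varphi_x$, where $\varphi_x$ is a centred normal density. The hypothesis says that the ratio of Fourier transforms $\widehat q(x,\cdot)/\widehat\varphi_x$ does not depend on $x\in\mathcal X_0$.

Let $\kappa$ be a Schwartz probability density with compactly supported Fourier transform, and let $\kappa_\epsilon$ be its rescaling by $\epsilon\le1$. As before, $\chi(f*\kappa_\epsilon\mid Q*\kappa_\epsilon)\le\chi(f\mid Q)$, so $\|f*\kappa_\epsilon\|_\circ\le C\|f\|_\circ$. Taking $Q$ with density $(1+|\nu|)^{-L-r-1}$ gives
$$\|f\|_\circ\le C\sup(1+|z|)^{L+r+1}|f|.$$
Hence $\|f*\kappa_\epsilon-f\|_\circ\to0$ for continuous compactly supported $f$. By density, the same holds for $f=q$.

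Fix $x_0\in\mathcal X_0$, and let $g$ be the Schwartz function with $\widehat g=\widehat\kappa_\epsilon/\widehat\varphi_{x_0}$. Then $q*\kappa_\epsilon=p_A$ on $\mathcal X_0$, where $A$ has density $q(x_0,\cdot)*g$. The Cauchy–Schwarz inequality gives $\int\sqrt{w(z)}\,|q(x_0,z)|\,dz<\infty$, so $\int\sqrt w\,d|A|<\infty$. Restrict $A$ to a large compact set and apply (11) to the remainder.

*Positive continuous.* In the same coordinates, $p_A$ does not depend on $x$. Neither does $q$, by uniqueness of Laplace transforms. Let $Q$ be $F$ plus a product of exponential laws.

Suppose $g\in L^2(p_Q)$ is orthogonal to $p_{fQ}/p_Q$ for all bounded $f$. Then $E(g\mid\nu)=0$ for Lebesgue-almost every $\nu$, so $g=0$, again by uniqueness of Laplace transforms. The functions $p_{fQ}/p_Q$ are therefore dense, and $\chi(q-p_{fQ}\mid Q)$ can be made arbitrarily small.

*Binary.* The $2^L$ integrals in the hypothesis determine $q$. There is a signed measure $A$ on $\{0,1\}^L$ whose multilinear moments are these numbers, and then $q=p_A$. ∎

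**Lemma 4.3.** Let $G$ be interior. There exist $R_L\in\mathcal M$ and $A_L\in\mathcal M^\pm$ such that $|A_L|\le C_LR_L$ and $\int dA_L=\int\nu_t\,dA_L=0$ for all $t\le L$. As $L\to\infty$,
$$\varrho_L:=R_L(\mathbb V^L)=o(L^{-a}),\qquad\int w\,dR_L\to0,$$
$$\chi(\dot p_{G_L+R_L}-p_{A_L}\mid G_L+R_L)\le LJ+o(L).$$

*Proof. Step 1: from long-run variance to block variance.* Choose $\theta<1$ with $\theta a_0>a$ and $\theta a_0(1-r/r_0)>1$. Put $m=\lceil L^\theta\rceil$.

Consider all sequences $(g_j)_{j\ge1}$ of functions on $\mathbb V^L$ with $0\le g_j\le1$ and $\int g_j\,dG_L\le\alpha(jm)$. They form a convex set that is compact in the product weak-star topology. For $g=\sum_jg_j$, Hölder's inequality gives
$$\int g\,dG_L\le Cm^{-a_0}=o(L^{-a}),\qquad\int gw\,dG_L\le CLm^{-a_0(1-r/r_0)}\to0.\tag{13}$$
The series in $j$ converge uniformly over this set.

Let $\psi\in\Psi_L$ and $\gamma(l)=\mathbb E\,\mathrm{cov}(\psi,\psi^{(l)}\mid x)$. Split a long sum of shifts of $\psi$ into residue classes modulo $L+m$. Minkowski's inequality gives
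$$\langle\psi,\psi\rangle\le(L+m)\Big\{\mathbb E\psi^2+2\sum_{j\ge1}|\gamma(j(L+m))|\Big\}.$$
Regard $X=\mathbb E(\psi\mid x,\nu)$ as an $L^2(H)$-valued function of $\nu_1,\dots,\nu_L$. Then $\|X\|^2\le\mathbb E(\psi^2\mid\nu)$. For $l\ge L$, conditional independence shows that $\gamma(l)$ is the Hilbert-space covariance of $X$ and its shift. By (F4),
$$\langle\psi,\psi\rangle\le(L+m)\max_g\mathbb E\{(1+36g)\psi^2\}.$$

Let $\Phi(g,\psi)=2\mathbb E(\psi S)-\mathbb E\{(1+36g)\psi^2\}$. By (5),
$$\min_g\Phi(g,\psi)\le2\{J\langle\psi,\psi\rangle\}^{1/2}-\frac{\langle\psi,\psi\rangle}{L+m}\le(L+m)J.$$
Since $\mathbb E(\psi^2\mid\nu)\le C_\psi w$, the function $\Phi$ is continuous and affine in $(g_j)$. By (F5), a single $g$ satisfies $\sup_\psi\Phi(g,\psi)\le(L+m)J$.

Put $F=(1+72g)G_L$. Using $144\psi S-36\psi^2\le144S^2$, then (10) and (13), we obtain
$$\sup_{\psi\in\Psi_L}\mathbb E_F(2\psi S-\psi^2)\le(L+m)J+144\,\mathbb E(gS^2)=LJ+o(L).\tag{14}$$

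*Step 2: the perturbation.* Let $\psi^*(x,y)$ be the projection of $S$ on the closure of $\Psi_L$ in $L^2(\mathbb E_F)$. The left side of (14) equals $\mathbb E_F\psi^{*2}=\chi(\psi^*p_F\mid F)$.

Put $q=\dot p_F-\psi^*p_F$. Then $\chi(q\mid F)<\infty$, and $\iint\psi q=0$ for all $\psi\in\Psi_L$. Polynomials are dense in $C(\mathcal X^L)$, so $q$ satisfies the hypothesis of Lemma 4.2. Choose $A$ with $\|q-p_A\|_\circ$ small.

For $f=1$ and $f=y_t/\mu_t$ we have $\iint fq=0$ and $\mathbb E_Qf^2\le C\int w\,dQ$. Hence $\int dA$ and $\int\nu_t\,dA$ are $O(\|q-p_A\|_\circ)$. Make them exactly zero by subtracting a signed measure carried by $L+1$ fixed affinely independent points. Call the result $A_L$. By (11), $\|q-p_{A_L}\|_\circ$ can still be made arbitrarily small.

We may therefore choose $A_L$ and $Q\in\mathcal M$ with
$$\chi(q-p_{A_L}\mid Q)+\int w\,dQ<L^{-a-1}.$$
Adding a small multiple of $|A_L|$ to $Q$ preserves this inequality and ensures $|A_L|\le C_LQ$.

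Set $R_L=72gG_L+Q$. The first two limits in the lemma follow from (13). For the third, write
$$\dot p_{F+Q}-p_{A_L}=\psi^*p_F+(q-p_{A_L}+\dot p_Q).$$
By (10) and (14),
$$\chi(\dot p_{F+Q}-p_{A_L}\mid F+Q)\le\chi(\psi^*p_F\mid F)+2\chi(q-p_{A_L}\mid Q)+2\chi(\dot p_Q\mid Q)\le LJ+o(L).\qquad∎$$

*Proof of Theorem 4.1.* The upper bound for $\mathbf v^\top\widehat\vartheta$ follows from Theorem 3.1(a). If it failed, it would fail along some sequence $(\vartheta_n,G_n)\to(\vartheta,G)$. We prove the lower bound.

*Step 1: a submodel.* Mark each integer independently with a small probability $\lambda$. The maximal runs of unmarked times are called blocks. Put $\nu_t=\nu_*$ at marked times, where $\nu_*$ is chosen below. Fill the blocks independently, using for length $L$ the law
$$F_{L,\tau}=\begin{cases}(G_L+R_L-\tau A_L)/(1+\varrho_L),&\lambda^{-1/2}\le L\le\lambda^{-2},\\ G_L,&\text{otherwise}.\end{cases}$$
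Take $|\tau|$ so small that $|\tau|C_L\le1/2$ for the finitely many modified lengths. Then $F_{L,\tau}$ is a probability law within $\varrho_L$ of $G_L$ in total variation.

This defines a stationary law $G^{\lambda,\tau}$, which we pair with the parameter $\vartheta+\tau\mathbf e$. A block of length $L$ starts at a given time with probability $\lambda_L=\lambda^2(1-\lambda)^L$. Note that $\sum_L\lambda_L\le\lambda$ and $\sum_LL\lambda_L=1-\lambda$.

*Step 2: the submodel lies in $\mathcal B_\epsilon$.* In this step, $o(1)$ refers to $\lambda\to0$ and is uniform in $\tau$. We have
$$E(\nu_0)-1=\lambda(\nu_*-1)+\sum_L\lambda_L\int\sum_t(\nu_t-1)\,dF_{L,\tau}.$$
The integrals do not depend on $\tau$. They vanish for unmodified lengths and are otherwise bounded by $2L\varrho_L+\int w\,dR_L=o(1)$. Some $\nu_*=1+o(1)$ therefore makes the mean equal to one for all $\tau$. Similarly, $E|\nu_0|^r\le M'+o(1)$.

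A fixed window lies inside a single block with probability $1-o(1)$. Hence the finite-dimensional laws converge to those of $G$ in total variation.

To bound the mixing coefficient at lag $l$, refill each block containing 0 or $l$ from $G_L$ whenever its length $L$ exceeds $l/4$. This changes the law of the process by at most $2\Delta$ in total variation, where
$$\Delta=\sup\{\varrho_L:L\ge\max(l/4,\lambda^{-1/2})\}=o(1)\,l^{-a}$$
uniformly in $l$.

After the change, the conditional law of $(\nu_t)_{t\le0}$ given the marks depends only on marks at times up to $l/4$. Indeed, if the block containing 0 is longer than $l/4$, its part up to time 0 follows $G$ wherever the block ends. Likewise, the conditional law of $(\nu_t)_{t\ge l}$ depends only on marks from time $3l/4$ onwards. These two sets of marks are independent.

Given the marks, past and future are independent unless 0 and $l$ share a block. That block then has law $G_L$, so the conditional mixing coefficient is at most that of $G$. The coefficient of $G^{\lambda,\tau}$ is thus at most $M'l^{-a}+6\Delta\le Ml^{-a}$ for small $\lambda$. Consequently $(\vartheta+\tau\mathbf e,G^{\lambda,\tau})\in\mathcal B_\epsilon$ for small $\lambda$ and then small $|\tau|$.

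*Step 3: local asymptotic normality.* Fix $\lambda$ and reveal the marks to the statistician. This can only reduce the minimax risk. The law of the marks is free of $\tau$, and given them the data split into independent blocks and marked times.

Let $p_\tau(y\mid x)$ be the density of a block of length $L$. Its score is the conditional mean of the complete-data score, so by (4) its $r$th moment is at most $C_\lambda L^r$, uniformly in $(x,\tau)$. For each $y$, both $p_\tau$ and $\partial_\tau p_\tau$ are continuous in $(x,\tau)$, and the support does not vary.

By the theorems of Scheffé and Vitali, $(x,\tau)\mapsto\partial_\tau\sqrt{p_\tau}$ is continuous in $L^2(dy)$. The block model is therefore differentiable in quadratic mean, uniformly in $x$, and its information $J_L(x)$ at $\tau=0$ is continuous. The same holds at a marked time, whose average information $J_*$ is positive and bounded.

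For fixed $L$, the indicators that a block of length $L$ starts at $t$ are finitely dependent. Large $L$ are controlled by $\sum_L\lambda_LL^r<\infty$. By (A2) and Chebyshev's inequality, the total information divided by $n$ converges in probability to
$$J^\lambda=\lambda J_*+\sum_L\lambda_L\int J_L\,dH_L>0.$$
The same domination shows that the quadratic-mean remainders at $\tau=O(n^{-1/2})$ sum to $o_p(1)$, and it gives Lyapunov's condition for the scores. The at most two blocks cut by the ends of the sample have bounded expected information, so they contribute $o_p(1)$ to the log-likelihood ratio.

These are the usual conditions for independent observations (Ibragimov and Has'minskii, 1981, Chapter II). The experiment is therefore locally asymptotically normal with information $J^\lambda$.

*Step 4: conclusion.* For modified lengths, Lemma 4.3 gives
$$\int J_L\,dH_L=\frac{\chi(\dot p_{G_L+R_L}-p_{A_L}\mid G_L+R_L)}{1+\varrho_L}\le LJ+o(L).$$
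For the other lengths $J_L\le CL$, and the sum of $L\lambda_L$ over them tends to zero with $\lambda$. Hence $\limsup_{\lambda\to0}J^\lambda\le J$.

The target is $\mathbf v^\top\vartheta+J\tau$, so (F6) bounds the risk below by $\int\ell\,dN(0,J^2/J^\lambda)$. Let $\lambda\to0$ and recall that $J=\mathbf v^\top\mathbf I^{-1}\mathbf v$. ∎

**Remark 4.4.** The neighbourhoods shrink after $n\to\infty$, as in Koshevnik and Levit (1976). As in Chamberlain (1987), the least favourable families pass through laws arbitrarily close to $G$. We do not claim a convolution theorem for alternatives contiguous to $G$ itself. Restoring stationarity by regeneration is a classical device, which Sueishi (2026) also uses.

**Remark 4.5.** For gamma and negative binomial responses, $\widehat\vartheta$ does not use $\phi$, while the lower bound treats $\phi$ as known. Knowing the dispersion is therefore of no asymptotic value for estimating $\boldsymbol\beta$. In these two cases $\phi$ is not even identified without a latent model: a gamma variable is the product of a gamma variable of larger shape and an independent beta variable, and the latter can be absorbed into $\nu_t$. For Gaussian responses with non-constant mean, Theorems 3.1 and 4.1 give efficient estimation of $\phi$ as well.

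## 5 Efficiency of the GLM estimator

Consider a count or gamma response with log link and $\mathbf x_{nt}=(1,t/n)^\top$. Under $H$, all $\mathbf x_t$ equal $(1,\omega)^\top$, with $\omega$ uniform on $[0,1]$. Let $V_{\rm eff}=(\mathbf I^{-1})_{22}$ be the bound for the trend coefficient. We compare two latent processes.

**Log-normal AR(1).** Here $\nu_t=e^{Z_t}$, where $Z_t$ is a Gaussian AR(1) process with mean $-\sigma^2/2$, variance $\sigma^2$ and coefficient $\rho$.

**Gamma AR(1).** Given the past, $\nu_t$ is gamma with scale $\sigma^2(1-\rho)$ and shape $\sigma^{-2}+N_t$. Here $N_t$ is Poisson with mean $\rho\nu_{t-1}/\{\sigma^2(1-\rho)\}$. The autocovariance is $\sigma^2\rho^{|l|}$.

Put $W_t=Y_t/\mu_t-1$ and $s_\rho=\sigma^2(1+\rho)/(1-\rho)$. The GLM estimator of the trend has error $n^{-1}\sum_tc(t/n)W_t+o_p(n^{-1/2})$, where $\int c=0$ and $\int\omega c(\omega)\,d\omega=1$. The same form holds for any smooth reweighting of its estimating equations.

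These constraints force $\int c^2\ge12$. Under either latent process, every such estimator therefore has asymptotic variance at least $12s_\rho$. For the GLM estimator $c$ does not depend on $\rho$, so its variance $V_{\rm GLM}$ is of exact order $(1-\rho)^{-1}$.

**Theorem 5.1.** Let $\rho\uparrow1$ with $\boldsymbol\beta$, $\phi$ and $\sigma^2$ fixed.

(a) Under the log-normal AR(1) process, $V_{\rm eff}\ge12s_\rho$. Hence $V_{\rm eff}/V_{\rm GLM}$ is bounded away from zero.

(b) Under the gamma AR(1) process, $V_{\rm eff}=O\{(1-\rho)^{-1/2}\}$. Hence $V_{\rm eff}/V_{\rm GLM}=O(\sqrt{1-\rho})$.

(c) The orders in (b) are exact for Poisson responses when $2/\sigma^2$ is an integer.

*Proof.* For $\psi\in\Psi$ let $f=\mathbb E(\psi\mid x,\nu)$. The conditional law of $Y_t$ depends on $\mu_t$ and $\nu_t$ only through their product. Hence
$$D(\psi)=\mathbb E\Big(\mathbf x_1\sum_t\nu_t\,\partial_{\nu_t}f\Big).\tag{15}$$

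(a) Gaussian integration by parts gives
$$\sum_l\mathrm{cov}(f,Z_l\mid x)=s_\rho\sum_t\mathbb E(\nu_t\partial_{\nu_t}f\mid x).$$
Thus $D(\psi)=\langle\psi,\mathbf x_1Z_1\rangle/s_\rho$. By the Cauchy–Schwarz inequality, $\mathbf I\preceq\mathbb E(\mathbf x_1\mathbf x_1^\top)/s_\rho$. Inverting gives the claim.

(b) Let $\varepsilon_t=\nu_t-1-\rho(\nu_{t-1}-1)$. These are martingale differences. The transition law gives $E\varepsilon_t^4\le C(1-\rho)^2$ and, for $l\ge1$,
$$E(\varepsilon_l^2\mid\nu_s,s\le0)=\sigma^2(1-\rho^2)+2\sigma^2(1-\rho)\rho^l(\nu_0-1).$$
Put $m=\lceil(1-\rho)^{-1/2}\rceil$. Let $\Delta_1$ and $\Delta_2$ be the averages of $W_{j+2m}-\rho^{2m}W_j$ over the odd and the even $j\in\{1,\dots,2m\}$, respectively.

They involve disjoint times, so they are independent given $(x,\nu)$. Their conditional means are $\sum_{l=1}^{4m}g_{il}\varepsilon_l$, with $0\le g_{il}\le1$. For $\rho$ near one, $g_{il}\ge1/4$ when $m<l\le2m$. Therefore
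$$\mathbb E(\Delta_1\Delta_2\mid x;\ \nu_s,s\le0)=\kappa_0+\kappa_1(\nu_0-1),\qquad0\le\kappa_1\le\kappa_0\asymp m^{-1}.$$

The variable $U=\Delta_1\Delta_2-\kappa_0-\kappa_1W_0$ has mean zero given $x$, $(\nu_s)_{s\le0}$ and $(Y_s)_{s<0}$. Its shifts are thus uncorrelated at lags beyond $4m$. Burkholder's inequality, applied to the latent part and to the observation noise, gives
$$\mathbb E\Delta_i^4\le C\{m^2(1-\rho)^2+m^{-2}\}\le Cm^{-2}.$$
Hence $\psi=(\omega-\frac12)U$ satisfies $\langle\psi,\psi\rangle\le C/m$. Since $-\partial_{\boldsymbol\beta}W_t=\mathbf x_1(W_t+1)$, we also have
$$D(\psi)=(2\kappa_0-\kappa_1)\,(0,\tfrac1{12})^\top.$$

As $s\downarrow0$, the transforms satisfy $\{1-u(Y)\}/s\to Y/\mu$, dominated by $Y/\mu$. After a shift, $\psi$ is therefore a limit in every $L^p$ of elements of $\Psi_{4m+1}$. By (F1), inequality (5) extends to it. Taking $\mathbf e=\mathbf I^{-1}(0,1)^\top$ gives
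$$V_{\rm eff}\le144\langle\psi,\psi\rangle/\kappa_0^2\le Cm.$$

(c) Write $\nu_t=|X_t|^2$. The $2/\sigma^2$ coordinates of $X_t$ are independent centred Gaussian AR(1) processes with coefficient $\sqrt\rho$ and variance $\sigma^2/2$. Let $\bar X_t$ be the average of $X_t,\dots,X_{t-m+1}$. Then $E|X_t-\bar X_t|^2\le Cm(1-\rho)\le C/m$. In (15), split
$$\nu_t\partial_{\nu_t}f=X_t^\top(X_t-\bar X_t)\,\partial_{\nu_t}f+\tfrac12\bar X_t^\top\nabla_{X_t}f.$$
For the first term use $\partial_{\nu_t}f=\mathbb E\{\psi(Y_t-\mu_t\nu_t)/\nu_t\mid x,\nu\}$. For the second use Gaussian integration by parts. This gives $D(\psi)=\langle\psi,\mathbf x_1(f_1+f_2)\rangle$, where
$$f_1=(Y_1-\mu_1\nu_1)X_1^\top(X_1-\bar X_1)/\nu_1,\qquad f_2=\tfrac12\bar X_1^\top X_1^*.$$
Here $X^*$ is the image of $X$ under its tridiagonal inverse covariance operator.

The shifts of $f_1$ are uncorrelated, with conditional variance given $x$ at most $\mu_+E|X_1-\bar X_1|^2\le C/m$. The spectral densities of $X$ and $X^*$ are reciprocal, up to normalisation. By Isserlis' formula and Parseval's identity,
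$$\langle f_2,f_2\rangle=(m^{-1}+m^{-2})/(2\sigma^2).$$
Hence $\mathbf I\preceq(C/m)\,\mathrm{Id}$, and $V_{\rm eff}\ge m/C$. ∎

**Remark 5.2.** The increments of a persistent gamma AR(1) process have variance nearly proportional to its level. Multiplying the process by a trend changes the constant of proportionality, so short stretches of data reveal the trend. The increments of $\log\nu_t$ in the log-normal model carry no such information. The statistic in (b) uses the pre-averaging idea of Jacod et al. (2009), and the square-root rate parallels the one found by Gloter and Jacod (2001) for diffusions observed with noise.

## 6 Concluding remarks

For count, gamma, Gaussian and binary GLMs driven by a latent process of unknown law, $\mathbf I^{-1}$ is the exact local asymptotic minimax covariance, and one correction of the GLM estimator attains it. The multiplicative latent effect supplies the transforms in (2), and Lemma 4.2 shows that no further moment conditions are needed. The gain can be unbounded. It also depends on more than second-order structure, since the two processes in Section 5 have similar autocorrelations but bounds of different orders.

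The results are asymptotic, and the tuning constants were chosen to simplify the proofs. Their choice in finite samples requires separate study. Inverse Gaussian responses are not covered, as they would need their own version of Lemma 4.2.
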